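\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newtheorem*{thin}{Thin tree theorem}
\newcommand{\dd}{\partial}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\kt}{\kappa^{\mathrm{top}}}
\newcommand{\vm}{v_{\max}}
\date{}

\begin{document}
\begin{flushleft}
{\Large\textbf{When do the equilibrium utilities of a distributed service system have a gap?}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
In the service provision game, $N$ selfish users compete for $M$ service units of finite capacity. Numerical work found a wide gap in the total utilities of the pure Nash equilibria when loads and values are anticorrelated. We show that the relevant property is the presence of \emph{inversions}, where a user prefers a unit on which she places a smaller load. Let the loads be integers at most $W$. Without inversions, any two equilibria are joined by a chain of equilibria that reassigns $O_W(M^2)$ users per step, whatever $N$ and the capacities. The bound becomes $O(WM)$ if better units always carry strictly larger loads. Both orders in $M$ are attained by gaps in the utility, while one type of inversion permits a gap of order $N$ with two units. We then consider sparse random instances with $M$ and $N/M$ tending to infinity. A gap of order $N$ occurs throughout an explicit window of capacities. If the values have no atoms, this window is sharp, and it is nonempty exactly when inversions have positive probability, whatever the sign of the correlation.

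\section*{Introduction}

A system of hospitals, servers or wireless access points can settle into many allocations from which no single user can profitably move. An administrator who finds it in a poor one would like to improve it in stages, relocating a limited number of users at a time and leaving a stable allocation after each stage. Whether this is possible cannot be read from the best and the worst equilibria. It depends on what lies between them.

Altarelli, Braunstein and Dall'Asta \cite{ABD} explored this intermediate region for the service provision game, using the cavity method on random instances. For correlations $c=-1$ and $c=-0.5$ between loads and values, they found two branches of equilibria separated by a wide interval of utilities, together with a first-order transition. For $c=0$, $0.5$ and $1$ they found no gap. They also gave a heuristic explanation for $c=-1$. This suggests a structural question: \emph{which relation between loads and values forces equilibria of intermediate utility to exist, and how closely spaced must they be?}

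The answer depends on what happens to spare capacity when a user moves. She consumes some at her new unit and releases some at her old one. If she is lighter on the unit she prefers, she releases more than she consumes, so a small vacancy can grow. We call this an inversion. For bounded integer loads and bounded values, the largest possible gap has the following order (Theorem~\ref{th:det}).
\begin{center}
\begin{tabular}{ll}
\hline
On a unit she prefers, a user is & Largest gap\\
\hline
always heavier & $\Theta(M)$, uniformly in $N$\\
never lighter & $\Theta(M^2)$, uniformly in $N$\\
sometimes lighter & $\Theta(N)$, already for $M=2$\\
\hline
\end{tabular}
\end{center}
In the first two cases we prove more: all exact equilibria are connected by steps of this size. The second case includes the common situation in which each user has one load on all units. It is the hardest case, because a vacancy can circulate without being used up. Its sharp bound uses thin spanning trees, whose existence follows from the solution of the Kadison--Singer problem.

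Inversions also govern sparse random instances with many units and many users per unit (Theorem~\ref{th:ran}). A gap of order $N$ opens whenever the capacity per user lies strictly between the mean first-choice demand and the mean largest load of a user. For atomless values there is no such gap below or above this window. In particular, gaps and first-order transitions occur with independent loads and values.

\section*{Related Work}

The game comes from \cite{ABD,A13} and is related to congestion games with capacitated resources \cite{GMMT}. Measures such as the price of anarchy or the locality gap (see \cite{LM} for a recent example) concern the extreme equilibria. The closest interpolation theorem we know is that of Abraham, Cechl\'arov\'a, Manlove and Mehlhorn \cite{ACMM}: in house allocation, Pareto optimal matchings exist in every size between the minimum and the maximum. There all loads are equal. Bistability caused by second choices that consume extra capacity is familiar from the dynamics of loss networks \cite{GHK}. We are not aware of earlier bounds on the gaps between equilibria of the service provision game.

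We use two classical ideas from linear programming. A vertex of an assignment polytope splits few users \cite{LST}, and the efficient vertices of a multiobjective program form a connected graph \cite{YZ}. The additional work is to pass between these vertices and exact equilibria.

This requires a bound on minimal load-preserving rearrangements. These are the Graver elements of a matrix with columns $w(e_b-e_a)$, $1\le w\le W$. The general bound on their $\ell_1$ norm is $(2MW+1)^M$ \cite{EHK}, and decomposition into circuits (see \cite{ENV}) gives $O_W(M^3)$. Lemma~\ref{le:bal} improves this to $O_W(M^2)$. It relies on the thin trees of Harvey and Olver \cite{HO}, obtained from the theorem of Marcus, Spielman and Srivastava \cite{MSS}. The use of thin trees to round circulations goes back to Asadpour et al.\ \cite{AGMOS}. Our count of high-resistance edges adapts the determinant argument of online row sampling \cite{CMP}.

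\section*{The model}

\subsection*{The service provision game}

Each of the $N$ users $u$ has a set $\dd u$ of accessible units, and $\dd a$ denotes the set of users with access to unit $a$. The edge $(ua)$ has a load $w_{ua}\in\{1,\dots,W\}$ and a value $v_{ua}\in(0,\vm]$. Each of the $M$ units has an integer capacity $C_a$. Every user also has the option $0$ of being unserved, with $w_{u0}=v_{u0}=0$. To \emph{drop} a user is to give her this option.

An assignment $x$ selects $x(u)\in\dd u\cup\{0\}$ for each $u$. Its loads, spare capacities and utility are
\[
\ell_a(x)=\sum_{u:\,x(u)=a}w_{ua},\qquad s_a(x)=C_a-\ell_a(x),\qquad U(x)=\sum_u v_{u,x(u)}.
\]
It is feasible if all $s_a(x)\ge0$. It is a (pure Nash) \emph{equilibrium} if moreover
\begin{equation}\label{eq:nash}
v_{ub}>v_{u,x(u)}\quad\Longrightarrow\quad s_b(x)<w_{ub}.
\end{equation}
Feasible improving moves increase $U$, so from any feasible assignment they lead to an equilibrium.

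The \emph{gap} $\Gamma$ is the largest difference between consecutive equilibrium utilities, or $0$ if there is only one such utility. The \emph{step size} $\Delta$ is the least $k$ such that any two equilibria are joined by a chain of equilibria whose consecutive members differ for at most $k$ users. Clearly
\[
\Gamma\le\vm\Delta .
\]

Two pairs $(w,v)$ and $(w',v')$ form an \emph{inversion} if $(w-w')(v-v')<0$. An instance is \emph{aligned} if no user has two edges forming an inversion, that is, if $v_{ub}>v_{ua}$ implies $w_{ub}\ge w_{ua}$. It is \emph{strictly aligned} if $v_{ub}>v_{ua}$ implies $w_{ub}>w_{ua}$. Both implications hold automatically for $a=0$. The instances with $c=1$ in \cite{ABD}, where $w=v+5$, are strictly aligned.

\subsection*{Examples}

In the following examples every user has two edges, a \emph{home} and a \emph{target} of larger value.

\paragraph{Example 1: strict alignment.}
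Place $M\ge2$ units of capacity $2$ on a ring. User $i$ has home $i$, with $(w,v)=(1,1)$, and target $i+1$, with $(w,v)=(2,2)$. If user $i$ is not at her target in an equilibrium, then user $i+1$ is at home. So either everyone is at home or everyone is at her target. Both assignments are equilibria, and $\Gamma=\Delta=M$.

\paragraph{Example 2: alignment.}
Let $m\ge2$. For $1\le i\le m$ take units $P_i,Q_i$ of capacity $2$ and $R_i$ of capacity $m$. Homes have value $1$, targets have value $2$, and each user has the same load on both.
\begin{center}
\begin{tabular}{lccl}
\hline
user & load & home & target\\
\hline
$p_i$ & 1 & $P_i$ & $Q_{i-1}$ if $i\ge2$, \ $R_m$ if $i=1$\\
$q_i$ & 2 & $Q_i$ & $P_i$\\
$r_i$ & 1 & $R_1$ & $Q_i$\\
$m$ users of group $j$, $2\le j\le m$ & 1 & $R_j$ & $R_{j-1}$\\
\hline
\end{tabular}
\end{center}
Thus $M=3m$ and $N=m^2+2m$.

Consider an equilibrium in which $p_1$ is not at her target. Then $R_m$ is full, so group $m$ is at home. This forces $R_{m-1}$ to be filled by its home users, and so on, until all $r_i$ are at home. Each $Q_i$ is then full without $r_i$, so $q_i$ is at home. Finally $P_i$ is unavailable to $q_i$, so $p_i$ is at home.

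If instead $p_1$ is at her target, then $q_1$ is at $P_1$, and hence $r_1$ and $p_2$ are at $Q_1$. By induction all $p_i,q_i,r_i$ are at their targets, and then so are groups $2,\dots,m$ in turn.

Both assignments are equilibria, so $\Gamma=\Delta=N>M^2/9$. The switch releases the $m$ unusable vacancies of the units $P_i$, and each of them travels along the whole chain of units $R_j$.

\paragraph{Example 3: one type of inversion.}
Fix $w>w'$ and $v<v'$. Take two units of capacity $nw$. Each is the home of $n$ users, with pair $(w,v)$, whose target is the other unit, with pair $(w',v')$. Having everyone at home and having everyone at her target are both equilibria.

In any other equilibrium, let $j$ and $j'$ users of the two groups be at their targets, with $j<n$, say. By \eqref{eq:nash}, $jw'+(n-j')w>nw-w'$, that is, $j'w<(j+1)w'$. Hence $j'\le j<n$. By symmetry $j=j'$, and then $j(w-w')<w'$ gives $j<w'$. Therefore $\Gamma\ge(N-2w')(v'-v)$, where $N=2n$.

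\section*{Methods}

\subsection*{Balanced sets of arcs}

For a multigraph $H$, let $\cut_H(S)$ count the edges with exactly one end in $S$. In cuts, forests and effective resistances we ignore directions, and every edge has unit resistance.

\begin{thin}[{\cite[Theorem 4.11]{HO}}]
There is a universal $K\ge1$ with the following property. If the ends of every edge of a connected multigraph $H$ have effective resistance at most $\rho$, then $H$ has a spanning tree $T$ with $\cut_T(S)\le K\rho\cut_H(S)$ for all vertex sets $S$.
\end{thin}

Parallel edges cause no difficulty: the statement also follows from \cite[Theorem 1.2]{AO}, applied to the uniform spanning tree. For a disconnected multigraph we apply it to each component.

Let $D$ be the arc set of a loopless directed multigraph on $M$ vertices, with weights $w_e\in\{1,\dots,W\}$. For $Z\subseteq D$, let $\delta_Z(a)$ be the weight of $Z$ entering $a$ minus the weight leaving $a$. Call $Z$ \emph{balanced} if $\delta_Z=0$, and put $B(Z)=\sum_a\delta_Z(a)^+$.

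\begin{lemma}\label{le:bal}
There is a constant $A_W$, depending only on $W$, such that if $D$ has no nonempty balanced subset, then $|D|\le M\,(B(D)+A_WM)$.
\end{lemma}

\begin{proof}
Put $L=\operatorname{lcm}(1,\dots,W)$, $\rho=1/(4KWL)$ and $A_W=8W^2/\rho^2$.

Replace each arc $e$ by $w_e$ parallel \emph{strands}, and take a maximal family $\mathcal C$ of strand-disjoint simple directed cycles. The remaining strands form an acyclic graph with net inflow $\delta_D$. They therefore decompose into $B(D)$ simple paths. Hence $|D|\le M(B(D)+|\mathcal C|)$. It suffices to find a nonempty balanced set under the assumption $|\mathcal C|>A_WM$.

\emph{Step 1: pruning.} Let $H_w$ consist of the arcs of weight $w$ that have a strand in a cycle of the current family. As long as some $e\in H_w$ has effective resistance greater than $\rho$ in $H_w$, mark $e$, delete the at most $W$ cycles that use it, and update all the $H_w$.

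Fix $w$. List the marked arcs of weight $w$ as $e_1,\dots,e_r$, in reverse order of marking, and put $G_i=\{e_1,\dots,e_i\}$. When $e_i$ was marked, $H_w$ contained $G_i$. By Rayleigh monotonicity, the resistance $\rho_i$ of $e_i$ in $G_i$ exceeds $\rho$.

Let $\tau_i$ count the maximal spanning forests of $G_i$. For fewer than $M$ indices, $e_i$ joins two components of $G_{i-1}$, and then $\tau_i=\tau_{i-1}$. For the other indices, Kirchhoff's formula gives $\tau_{i-1}/\tau_i=1-\rho_i\le e^{-\rho}$. After a root is fixed in each component, a maximal forest is determined by the edge leading from each other vertex towards its root. Consequently
\[
e^{\rho(r-M)}\le\tau_r\le\prod_a\bigl(1+\deg_{G_r}a\bigr)\le(1+2r/M)^M .
\]
With $y=r/M$ this gives $\rho(y-1)\le\ln(1+2y)\le\sqrt{2y}$, so $y\le8/\rho^2$. Summing over $w$, at most $A_WM$ cycles are deleted. Some cycle therefore survives.

\emph{Step 2: a fractional solution.} From now on $H_w$ denotes the final graph. For $e\in H_w$, let $f_e$ be the number of its strands in surviving cycles, divided by $2w$. Write $f^w$ for this flow on $H_w$, and $\nabla$ for net inflow at the vertices. Then
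\[
\frac1{2W}\le f_e\le\frac12,\qquad \sum_w w\,\nabla f^w=0 .
\]
By the thin tree theorem, $H_w$ has a maximal spanning forest $T_w$ with $\cut_{T_w}\le\cut_{H_w}/(4WL)$.

\emph{Step 3: rounding the net inflows.} Since $T_w$ and $H_w$ have the same components, there is a signed real flow $t^w$ on $T_w$ with $\nabla t^w=\nabla f^w$. The flows $(w/L)t^w$ together form a circulation on $\bigcup_wT_w$. By integrality of network flows, its entries can be rounded up or down to give an integer circulation. Multiplying back by $L/w$, we obtain integer flows $\hat t^w$ on $T_w$ with
\[
|\hat t^w_e-t^w_e|\le L,\qquad\sum_w w\,\nabla\hat t^w=0 .
\]

\emph{Step 4: realizing them.} For every vertex set $S$,
\[
\Bigl|\sum_{a\in S}\nabla(\hat t^w-t^w)(a)\Bigr|\le L\cut_{T_w}(S)\le\frac{\cut_{H_w}(S)}{4W}.
\]
By the max-flow min-cut theorem, there is a signed flow $h^w$ on $H_w$ with $|h^w_e|\le1/(4W)$ and $\nabla h^w=\nabla(\hat t^w-t^w)$. The flow $f^w+h^w$ has all entries in $(0,1)$, and its net inflow is the integer vector $\nabla\hat t^w$. By integrality again, it is a convex combination of $\{0,1\}$-valued flows with that net inflow. For each nonempty $H_w$ choose a nonzero one. The union $Z$ of their supports is nonempty, and $\delta_Z=\sum_w w\nabla\hat t^w=0$.
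\end{proof}

An \emph{upgrade} of an assignment moves one user to a strictly better option, regardless of capacities. In a set $D$ of upgrades the users are always distinct. We write $\delta_D$ for the change in the loads when all of them are made, and we define $B(D)$ and balanced sets as above.

\begin{lemma}\label{le:up}
In an aligned instance, a set $D$ of upgrades with no nonempty balanced subset has $|D|\le\Phi(B(D))$, where
\[
\Phi(B)=\begin{cases}B&\text{if the instance is strictly aligned,}\\ B+M\bigl((W+1)B+A_WM\bigr)&\text{otherwise.}\end{cases}
\]
\end{lemma}

\begin{proof}
No upgrade decreases the total load, and together they increase it by $\sum_a\delta_D(a)\le B(D)$. So at most $B(D)$ of them increase it. This settles the strict case. The other upgrades form a set $D_0$ of weighted arcs between units. Removing one upgrade raises $B$ by at most $W$, so $B(D_0)\le(W+1)B(D)$. Apply Lemma~\ref{le:bal} to $D_0$.
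\end{proof}

\subsection*{Efficient fractional assignments}

A fractional assignment $\xi$ gives each user a probability vector on her options. The functions $\ell_a$ and $U$ extend linearly. Let $\mathcal P$ be the polytope of fractional assignments with $\ell_a(\xi)\le C_a$ for all $a$. A user is \emph{split} if she has at least two positive coordinates.

A point in the relative interior of a $k$-dimensional face of $\mathcal P$ has at most $N+M+k$ positive coordinates, because these are subject to at most $N+M$ equations. So a vertex has at most $M$ split users. Likewise, at two adjacent vertices, all but at most $M+1$ users are unsplit and have the same option.

A \emph{score} is a linear function $\sum\tilde v_{ua}\xi_{ua}$ such that $v_{ub}>v_{ua}$ implies $\tilde v_{ub}>\tilde v_{ua}$. A vertex of $\mathcal P$ is \emph{efficient} if it maximizes some score.

\begin{lemma}[cf.\ \cite{YZ}]\label{le:eff}
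The efficient vertices induce a connected subgraph of the graph of $\mathcal P$.
\end{lemma}

\begin{proof}
Given two efficient vertices, join their scores by a segment. All its points are scores. For each component of the subgraph, consider the points of the segment at which that component contains an optimal vertex. These finitely many sets are closed and cover the segment. They are disjoint, because an optimal face has a connected graph and all its vertices are efficient. Hence only one of the sets is nonempty.
\end{proof}

\section*{Results}

\subsection*{Results on arbitrary instances}

\begin{theorem}\label{th:det}
Consider instances with $M$ units, loads in $\{1,\dots,W\}$, any number of users and any capacities.
\begin{enumerate}
\item[(a)] Every strictly aligned instance has $\Gamma/\vm\le\Delta\le(3W+1)M$.
\item[(b)] Every aligned instance has $\Gamma/\vm\le\Delta\le K_WM^2$, where $K_W$ depends only on $W$.
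\item[(c)] With loads and values in $\{1,2\}$ and arbitrarily large $M$, there are strictly aligned instances with $\Gamma=M$ and aligned instances with $\Gamma>M^2/9$. For any inversion, there are instances with $M=2$ and arbitrarily large $N$ that use only its two pairs and have $\Gamma=\Omega(N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (c) is Examples 1--3. For (a) and (b), we attach an equilibrium to each efficient vertex, and then connect every equilibrium to one of these.

\emph{Step 1: from an efficient vertex to an equilibrium.} Let $\xi$ be an efficient vertex. Drop its split users to obtain a feasible assignment $x$. Make feasible improving moves from $x$ until an equilibrium $z(\xi)$ is reached. The net changes of the unsplit users form a set $D$ of upgrades.

A nonempty balanced subset of $D$ could be applied to $\xi$ and would increase every score, so there is none. Also, each destination $b$ of an upgrade in $D$ has $\ell_b(\xi)=C_b$, since otherwise a small fraction of that upgrade could be applied to $\xi$. Feasibility of $z(\xi)$ now gives
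\[
\delta_D(b)\le C_b-\ell_b(x)=\ell_b(\xi)-\ell_b(x).
\]
Only destinations can have $\delta_D(b)>0$, and the split users have total load at most $WM$. Thus $B(D)\le WM$, and $|D|\le\Phi(WM)$ by Lemma~\ref{le:up}.

It follows that for adjacent efficient vertices $\xi,\xi'$, the equilibria $z(\xi)$ and $z(\xi')$ differ for at most
\begin{equation}\label{eq:s1}
M+1+2\Phi(WM)
\end{equation}
users. By Lemma~\ref{le:eff}, all the $z(\xi)$ are connected by such steps.

\emph{Step 2: removing balanced sets.} Applying a balanced set of upgrades to an equilibrium gives another equilibrium. Indeed the loads are unchanged, and each user's set of better options can only shrink. Deleting one upgrade from a minimal nonempty balanced set leaves a set with $B\le W$ and no nonempty balanced subset. So a minimal nonempty balanced set has size at most
\begin{equation}\label{eq:s2}
1+\Phi(W).
\end{equation}
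Each application increases $U$. Hence steps of this size lead from any equilibrium to one that has no nonempty balanced set of upgrades.

\emph{Step 3: reaching an efficient vertex.} Let $x$ be such an equilibrium. Call an option of $u$ \emph{allowed} if it is $x(u)$ or is strictly better. Subtract a large constant from the values of all other options. This defines a score, since anything better than an allowed option is allowed. The point $x$ is a vertex of $\mathcal P$ that uses only allowed options, and there are finitely many vertices. So, for a large enough constant, an optimal vertex $\xi$ also uses only allowed options.

The changes from $x$ to $\xi$ of the users unsplit at $\xi$ form a set $D'$ of upgrades with no nonempty balanced subset. A destination $b$ has $s_b(x)<W$ by \eqref{eq:nash}. Since $\xi\in\mathcal P$, the change $\delta_{D'}(b)$ is at most $s_b(x)$ plus the load that the split users place on $b$ in $x$. Summing over destinations gives $B(D')\le2WM$. By Lemma~\ref{le:up} and Step 1, $x$ and $z(\xi)$ differ for at most
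\begin{equation}\label{eq:s3}
M+\Phi(2WM)+\Phi(WM)
\end{equation}
users.

Thus $\Delta$ is at most the largest of \eqref{eq:s1}, \eqref{eq:s2} and \eqref{eq:s3}. This is at most $(3W+1)M$ in the strict case and $O_W(M^2)$ in general.
\end{proof}

\subsection*{Results on random instances}

\subsubsection*{Definition of the ensemble}

Fix $d>0$, $\kappa>0$ and a law $\pi$ on $\{1,\dots,W\}\times(0,\vm]$. As in \cite{ABD}, each edge is present independently, here with probability $d/M$, and receives an independent pair $(w,v)$ from $\pi$. Put $\alpha=N/M$, and give every unit the capacity $C=\lfloor\kappa\alpha\rfloor$. Thus $\kappa$ is the capacity per user. We let $M\to\infty$ and $\alpha\to\infty$, at any relative rate.

A \emph{favourite} of a user is an accessible unit of maximum value. For a user with a Poisson$(d)$ number of independent edges, define
\[
\kt=\mathbb E\sum_{a\text{ favourite}}w_{ua},\qquad \kappa^+=\mathbb E\max_{a\in\dd u}w_{ua},
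\]
where empty sums and maxima are $0$. Let $U^+=\sum_u\max_av_{ua}$, an upper bound on the utility.

\begin{theorem}\label{th:ran}
In this ensemble, statements (a) and (b) hold with probability tending to one.
\begin{enumerate}
\item[(a)] Let $\kt<\kappa<\kappa^+$. There is $\gamma=\gamma(d,\kappa,\pi)>0$ such that every equilibrium has either $U=U^+-o(N)$ or $U\le U^+-\gamma N$, and both kinds exist. Hence $\Gamma\ge(\gamma-o(1))N$.
\item[(b)] If the values have no atoms, and $\kappa<\kt$ or $\kappa>\kappa^+$, then $\Gamma=o(N)$.
\end{enumerate}
Moreover, if the values have no atoms, then $\kt\le\kappa^+$. The inequality is strict exactly when two independent samples from $\pi$ form an inversion with positive probability.
\end{theorem}

The last statement is immediate. Without atoms the favourite is almost surely unique, so $\kappa^+-\kt$ is the mean difference between the largest load and the load on the favourite. This vanishes if there are no inversions. Otherwise the users of degree two contribute a positive amount. For (a) and (b) we need two lemmas.

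\subsubsection*{Typical instances}

Let $w_{\min}$ be the least load of positive probability. A user is \emph{captive} if she has exactly one edge and its load is $w_{\min}$. For each unit $a$, let $Y_a$ count its captive users, and put
\[
X_a=\sum_{u:\,a\text{ favourite of }u}w_{ua},\qquad X_a^+=\sum_{u:\,a\text{ favourite of }u}\ \max_b w_{ub}.
\]
Let $x^+$ be the possibly infeasible assignment that gives each user an option of maximum load, with ties broken uniformly at random.

\begin{lemma}\label{le:typ}
With probability tending to one, the following hold.
\begin{enumerate}
\item[(i)] We have $\sum_a|Z_a-\zeta\alpha|=o(N)$ when $(Z_a,\zeta)$ is any of
\[
(X_a,\kt),\quad(\ell_a(x^+),\kappa^+),\quad(|\dd a|,d),\quad\bigl(Y_a,\ de^{-d}\pi(w=w_{\min})\bigr).
\]
For atomless values the same holds for $(X_a^+,\kappa^+)$.
\item[(ii)] Uniformly over sets $S$ of units, at most $d^2(|S|/M)^2N+o(N)$ users have two or more neighbours in $S$.
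\end{enumerate}
\end{lemma}

\begin{proof}
For fixed $S$, both $\sum_{a\in S}Z_a$ and the count in (ii) are sums of $N$ independent nonnegative terms, one per user, bounded by $W|\dd u|$. We have $\mathbb Ee^{|\dd u|}\le e^{(e-1)d}$. So by Bernstein's inequality, a deviation of $\varepsilon N$ from the mean has probability at most $2e^{-c_\varepsilon N}$, with $c_\varepsilon>0$. This allows a union bound over all $2^M=e^{o(N)}$ sets $S$.

By symmetry between the units and the Poisson limit, $\mathbb EZ_a=(\zeta+o(1))\alpha$. Taking $S=\{a:Z_a>\zeta\alpha\}$ and its complement proves (i). The mean of the count in (ii) is at most $N(d|S|/M)^2$.
\end{proof}

From now on we argue deterministically, along an arbitrary sequence of instances satisfying the lemma. By (i), each $Z_a$ equals $(\zeta+o(1))\alpha$ at all but $o(M)$ units, and any $o(M)$ units have only $o(N)$ adjacent users.

\subsubsection*{Construction of saturated equilibria}

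\begin{lemma}\label{le:trim}
Fix $\varepsilon>0$. Let $\xi$ be a fractional assignment with $\ell_a(\xi)\ge C+\varepsilon\alpha$ at all but $o(M)$ units. Then there is an equilibrium $z$ with $s_a(z)<w_{\min}$ at all but $o(M)$ units, and
\[
|U(z)-U(\xi)|\le\vm\sum_a(\ell_a(\xi)-C)^++o(N).
\]
\end{lemma}

\begin{proof}
Take a vertex of the polytope of fractional assignments with the same loads and utility as $\xi$. It has at most $M+1$ split users, whom we drop. At every unit with at least $W$ captive users, drop $W$ of them and keep them in reserve. This affects $O(M)=o(N)$ users in all. We obtain an assignment $x$ in which all units, outside a set $F_0$ of size $o(M)$, have $W$ reserves and load at least $C+\varepsilon\alpha/2$.

The exceptional units may draw users away from other units, so we enlarge $F_0$. Start with $F=F_0$. Add a unit $a$ to $F$ whenever the users assigned to $a$ and having no neighbour in $F$ have total load less than $C$. Each added unit has at least $\varepsilon\alpha/(2W)$ assigned users with a neighbour among the earlier members of $F$. These users have two neighbours in $F$, and they are distinct for distinct added units. By (ii), at every stage $\phi=|F|/M$ satisfies
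\[
\frac{\varepsilon\phi}{2W}\le d^2\phi^2+o(1).
\]
For each small fixed $\eta>0$, this eventually excludes $\eta\le\phi\le\varepsilon/(4Wd^2)$. Since $\phi$ starts at $o(1)$ and grows in steps of $1/M$, the final set $F$ has size $o(M)$.

Drop the $o(N)$ users adjacent to $F$. Every unit $a\notin F$ still has load at least $C$. Drop its users one at a time until its load is at most $C$. This removes at most $(\ell_a(\xi)-C)^+$ users and leaves spare capacity below $W$. Now admit the reserves of $a$ while they fit. They cannot all fit, so the spare capacity ends below $w_{\min}$.

From this feasible assignment, make feasible improving moves until an equilibrium $z$ is reached. Nobody can enter a unit outside $F$, and the users served there have no neighbour in $F$, so those units never change. Only the $o(N)$ users adjacent to $F$ move. The bound on the utility follows.
\end{proof}

\subsubsection*{The capacity window}

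For an equilibrium $x$, let $S=\{a:s_a(x)<W\}$ and $\sigma=|S|/M$. The total load on $S$ is $\sigma\kappa N-o(N)$. By \eqref{eq:nash}, a user who is not at a favourite has all her favourites in $S$. In particular,
\begin{equation}\label{eq:good}
\sigma=o(1)\quad\Longrightarrow\quad U(x)=U^+-o(N).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:ran}(a)]
Let $n$ count the users served by a unit of $S$ that is not one of their favourites. The load on $S$ is at most $\sum_{a\in S}X_a+Wn$. On the other hand, each of these $n$ users has two neighbours in $S$. With $\lambda=(\kappa-\kt)/W>0$, Lemma~\ref{le:typ} gives
\[
\lambda\sigma-o(1)\le n/N\le d^2\sigma^2+o(1),
\]
uniformly over equilibria. So either $\sigma=o(1)$, and \eqref{eq:good} applies, or $\sigma\ge\lambda/d^2-o(1)$. In the second case $n\ge(\nu-o(1))N$, where $\nu=\lambda^2/d^2$.

Choose $\theta>0$ with $d^2\,\mathbb P(0<|v-v'|<\theta)\le\nu/3$, where $v,v'$ are independent values. By the law of large numbers, we may also assume that at most $(\nu/3+o(1))N$ users have two edges whose values differ by an amount in $(0,\theta)$. In the second case, therefore, at least $\nu N/2$ users fall short of their best value by $\theta$ or more. This gives the dichotomy, with $\gamma=\theta\nu/2$.

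To obtain an equilibrium of the first kind, send each user who has an edge to a favourite, and drop those at units with $X_a>C$. Since $\kappa>\kt$, there are $o(M)$ such units. The resulting assignment is feasible and has utility $U^+-o(N)$, and improving moves only increase it.

Since $\kappa<\kappa^+$, Lemma~\ref{le:trim} applies to $x^+$. It gives an equilibrium with $\sigma=1-o(1)$, which is of the second kind.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ran}(b)]
Suppose $\kappa>\kappa^+$. Every user served in $S$ has her favourite in $S$. So the load on $S$ is at most $\sum_{a\in S}X_a^+\le\sigma\kappa^+N+o(N)$. Thus $\sigma=o(1)$ in every equilibrium, and \eqref{eq:good} gives $\Gamma=o(N)$.

Suppose $\kappa<\kt$. All but $o(M)$ units have $X_a>C$. Such a unit belongs to $S$ in every equilibrium, since otherwise it would serve everyone whose favourite it is. Let $x,y$ be equilibria at the two ends of the largest gap. Let $x^{\rm top}$ send each user who has an edge to her favourite, so that $\ell_a(x^{\rm top})=X_a$. For fixed $\theta\in(0,1)$ put
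\[
\xi=(1-\theta)\frac{x+y}2+\theta x^{\rm top}.
\]
At all but $o(M)$ units,
\[
\ell_a(\xi)\ge(1-\theta)(C-W)+\theta X_a\ge C+\tfrac12\theta(\kt-\kappa)\alpha .
\]
Also $\sum_a(\ell_a(\xi)-C)^+\le\theta\sum_aX_a\le\theta WN$. By Lemma~\ref{le:trim}, some equilibrium has utility within $(W+1)\theta\vm N+o(N)$ of the midpoint of the gap. Since $\theta$ is arbitrary, $\Gamma=o(N)$.
\end{proof}

\subsubsection*{The first-order transition}

Let $Z(\mu)=\sum_xe^{\mu U(x)}$, summed over equilibria, be the partition function of \cite{ABD}.

\begin{corollary}
Let $\kt<\kappa<\kappa^+$. Along instances satisfying Lemma~\ref{le:typ} and Theorem~\ref{th:ran}(a), every subsequential limit $\psi$ of $N^{-1}\ln Z$ fails to be differentiable at some finite $\mu$.
\end{corollary}

\begin{proof}
There are at most $\prod_u(1+|\dd u|)=e^{O(N)}$ assignments, so $\psi$ is finite and convex. We may assume $U^+/N\to u^+$. By Theorem~\ref{th:ran}(a), the limiting slope of $\psi$ is $u^+$ at $+\infty$ and at most $u^+-\gamma$ at $-\infty$. If $\psi$ were differentiable, some $\mu$ would have $\psi'(\mu)=u^+-\gamma/2$. By the exponential Chebyshev inequality, $U/N$ would concentrate at this value under the Gibbs measure with parameter $\mu$. But there are no equilibria near it.
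\end{proof}

\subsubsection*{Uncorrelated loads and values}

Take loads uniform on $\{6,\dots,15\}$, as in \cite{ABD}, and independent of the values. Then
\[
\kappa^+=15-\sum_{j=1}^9e^{-dj/10}-6e^{-d}.
\]
With values uniform on $\{1,\dots,10\}$, which is the law with $c=0$ in \cite{ABD}, we have $\kt=1.05\,d\sum_{j=0}^9e^{-dj/10}$. For $d=4$ the window contains $[12.51,12.91]$. So this uncorrelated law already produces a gap and a first-order transition.

With atomless values, $\kt=10.5\,(1-e^{-d})$. For $d=20$ the window contains $[10.5,14.84]$. The entropy curves of \cite{ABD} were computed at $d=20$ and $\kappa=12$, and showed no gap at $c=0$. There is no conflict: with their integer values, a user of that degree often has several favourites, so $\kt>\kappa^+$ and Theorem~\ref{th:ran}(a) does not apply.

\section*{Discussion}

For bounded integer loads and bounded values, the gaps between equilibrium utilities are controlled by the number of units alone unless some user becomes lighter by improving. Without inversions, an administrator can go from any equilibrium to any other, including the social optimum, through equilibria and in steps whose size does not grow with the population. In the random ensemble with atomless values, any positive frequency of inversions destroys this property over a whole interval of capacities. Such laws can have correlation arbitrarily close to $1$.

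Some questions remain open. The constant $K_W$ from our proof is exponential in $W$, and we do not know whether this is necessary. The bounds are informative when there are many users per unit, and they do not settle the finite instances simulated in \cite{ABD}. For values with atoms, we have proved only that the window is sufficient for a gap. We have not treated its endpoints, nor decided whether the lower branch contains further gaps.

\end{document}
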